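# On the Statistical Consistency of Plug-in Classifiers under Vanishing Class Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A common remedy for class imbalance is to fit a class probability estimate by regularized kernel risk minimization and threshold it at the empirical class prior. Menon et al. (2013) proved this rule consistent for the arithmetic mean of the true positive and true negative rates (AM) when the prior is fixed. We let the prior $p_n$ vanish with the sample size, and determine exactly which differentiable convex proper composite losses keep the rule consistent for all universal kernels and all class-conditional distributions. If the loss satisfies an explicit growth criterion, it suffices that $np_n\to\infty$, which every algorithm needs. If not, no regularization sequence works, however slowly the prior vanishes. The logistic, square and squared hinge losses fail the criterion. The exponential loss passes only with an unpenalized intercept, and the Matsushita loss passes either way.

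## 1. Introduction

When one class is rare, classifiers are often judged by the AM measure. Menon et al. (2013) analyzed two kernel algorithms for it: a plug-in rule with an empirical threshold, and empirically balanced risk minimization (ERM). Their Theorem 5 shows that the plug-in rule is AM-consistent for any strongly proper composite loss. It assumes a fixed prior, a continuity condition on the distribution (their Assumption A), and convergence of the surrogate regret to zero. With a fixed prior, however, the rare class remains a constant fraction of the sample.

Later work treated other performance measures (Narasimhan et al., 2014; Koyejo et al., 2014) and vanishing priors. Singh & Khim (2022) and Aghbalou et al. (2023) allow vanishing priors for nearest neighbor plug-in rules, assuming a smooth class probability and a marginal that is bounded below. The latter result needs $np_n/\log n\to\infty$; the same paper also treats balanced ERM over VC-type classes. The loss is known to matter under extreme imbalance, through the limits of linear classifiers (Owen, 2007; Glasserman & Li, 2021) and through statistical information (Jin et al., 2024). Unweighted risk minimization over a restricted class can also lose balanced accuracy (Ma et al., 2026). To our knowledge, it has not been determined when the kernel plug-in rule stays consistent as $p_n\to0$.

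We give a necessary and sufficient condition on the loss (Theorems 4 and 6). Multiplying a small predicted probability by any constant $r>1$ must change both partial losses by a factor bounded away from one. Without an intercept, the link must change in the same way. Under this condition the rule is consistent whenever $np_n\to\infty$, with explicit regularization and no assumption on the distributions or on the surrogate regret. For the four plug-in losses listed by Menon et al., a guarantee of this kind holds for their algorithm if and only if $\inf_n p_n>0$.

*Table 1.* Orders of the partial losses $\gamma_\pm$ and the link $t$ as the odds $o$ tend to zero (see Section 2.2). The last two columns show whether the criterion holds.

| Loss | $\ell(y,f)$ | $\gamma_+$ | $\gamma_-$ | $1+\lvert t\rvert$ | No intercept | Intercept |
|---|---|---|---|---|---|---|
| Logistic | $\ln(1+e^{-yf})$ | $\ln(1/o)$ | $o$ | $\ln(1/o)$ | × | × |
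| Square | $(1-yf)^2$ | $1$ | $o^2$ | $1$ | × | × |
| Sq. hinge | $(1-yf)_+^2$ | $1$ | $o^2$ | $1$ | × | × |
| Exponential | $e^{-yf}$ | $o^{-1/2}$ | $o^{1/2}$ | $\ln(1/o)$ | × | ✓ |
| Matsushita | $\sqrt{1+f^2}-yf$ | $o^{-1/2}$ | $o^{1/2}$ | $o^{-1/2}$ | ✓ | ✓ |

The sufficiency proof rescales the loss around the threshold and then follows the classical route of approximation, clipping and calibration (Zhang, 2004; Steinwart & Christmann, 2008). The Matsushita loss is taken from Nock & Nielsen (2008). The new ingredients are two scaling lemmas and a gliding-hump construction of a kernel on which a large score at one point forces oscillation elsewhere.

Section 2 fixes notation and Section 3 proves the scaling lemmas. Sections 4 and 5 prove the two directions of the characterization. Section 6 exhibits a failure with the Gaussian kernel.

## 2. Preliminaries and Background

### 2.1. Problem Setup and Notation

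Let $\mathcal X$ be a compact metric space. A kernel $K$ is *universal* if it is continuous and its reproducing kernel Hilbert space $\mathcal F_K$ is dense in $C(\mathcal X)$.

Fix class-conditional distributions $P_+,P_-$ on $\mathcal X$. The sample $S$ consists of $n$ iid examples with $\mathbf P(y=1)=p_n\in(0,\frac12]$. Write $n_\pm$ for the class counts, $\widehat P_\pm$ for the empirical class-conditional distributions, and
$$\widehat p=n_+/n,\qquad o_n=p_n/(1-p_n),\qquad \widehat o=n_+/n_- .$$
If $np_n\to\infty$, then $\widehat o/o_n\to1$ in probability.

Let $q_\pm$ be the densities of $P_\pm$ with respect to $\nu=P_++P_-$. The regret of $h:\mathcal X\to\{\pm1\}$ for $\mathrm{AM}[h]=\frac12[P_+(h=1)+P_-(h=-1)]$ is
$$\mathrm{regret}^{\rm AM}[h]=\tfrac12\int|q_+-q_-|\,\mathbf 1\big(h\,(q_+-q_-)<0\big)\,d\nu .\tag{1}$$

### 2.2. Loss Functions

Write $\ell_\pm(a)=\ell(\pm1,a)$. Throughout, $\ell_\pm:\mathbb R\to[0,\infty)$ are convex and differentiable. We subtract constants so that $\inf\ell_\pm=0$.

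**Proper Composite Losses.** We assume that for each $o>0$ the function $o\ell_++\ell_-$ has a unique minimizer $t(o)$, and that $t$ is strictly increasing. Thus $t$ is the link, written as a function of the odds. Uniqueness makes it continuous. Put
$$\gamma_\pm(o)=\ell_\pm(t(o)),\qquad w(o)=-\ell_+'(t(o)),\qquad\text{so that}\quad \ell_-'(t(o))=o\,w(o).$$
We have $w>0$, because $o'\ell_++\ell_-$ has negative derivative at $t(o)$ when $o'>o$. By convexity,
$$w(o)\ \text{is nonincreasing},\qquad o\,w(o)\ \text{is nondecreasing}.\tag{2}$$
For $r>1$ and $D=t(ro)-t(o)$, convexity also gives
$$w(ro)D\le\gamma_+(o)-\gamma_+(ro)\le w(o)D,\qquad o\,w(o)D\le\gamma_-(ro)-\gamma_-(o)\le ro\,w(ro)D.\tag{3}$$
In particular $\gamma_\pm$ are positive and strictly monotone. Since $o\gamma_+(o)+\gamma_-(o)\le o\ell_+(a)+\ell_-(a)$ for every $a$, we have $\gamma_+(\infty)=\gamma_-(0+)=0$.

**Sensitive Functions.** Call a positive function $F$ *sensitive* if
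$$\liminf_{o\to0}\Big|\ln\frac{F(ro)}{F(o)}\Big|>0\qquad\text{for every }r>1 .$$

### 2.3. The Plug-in Rule

> **Algorithm 1** (Plug-in rule)
>
> 1. Find $f_S=b+g_S$ minimizing $\frac1n\sum_i\ell(y_i,b+g(x_i))+\lambda_n\|g\|_K^2$ over $g\in\mathcal F_K$. Either $b=0$ (*no intercept*), or $b\in\mathbb R$ is optimized too (*intercept*).
> 2. Set $\theta=t(\widehat o)$. Output $h_S(x)=1$ if $f_S(x)>\theta$, and $-1$ otherwise.

The version without intercept is Algorithm 1 of Menon et al. (2013). A minimizer exists when both classes appear, and any measurable choice is allowed. If a class is absent, the output is arbitrary.

A sequence $\lambda_n>0$ is a *universal schedule* for $(p_n)$ if $\mathrm{regret}^{\rm AM}[h_S]\to0$ in probability for every $\mathcal X$, every universal $K$ and every $P_+,P_-$.

**Criterion S.** *The functions $\gamma_+$ and $\gamma_-$ are sensitive. If there is no intercept, $1+|t|$ is sensitive as well.*

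**Proposition 1.** *If $np_n\not\to\infty$, no algorithm is AM-consistent for all $P_+,P_-$.*

*Proof.* Let $P_-$ be uniform on two points, and let $P_+$ be either point mass. The regrets of any classifier on these two problems sum to $\frac12$. With probability $(1-p_n)^n\ge e^{-2np_n}$ there are no positive examples, and on this event the sample has the same law in both problems. □

## 3. Scaling Lemmas

Under Criterion S, the loss has a single natural length scale near the threshold, namely
$$s(o)=\frac{\gamma_-(o)}{o\,w(o)} .$$
Below, $\asymp$ means equality up to factors that do not depend on $o$.

**Lemma 2.** *Let $\gamma_\pm$ be sensitive. The following hold uniformly for $o$ in any bounded interval $(0,O]$.*

1. *For fixed $r\ne1$, we have $o\gamma_+(o)\asymp\gamma_-(o)\asymp\gamma_-(ro)$ and $|t(ro)-t(o)|\asymp s(o)\asymp s(ro)$.*
2. *$o\gamma_+(Ro)/\gamma_-(o)\to0$ and $\gamma_-(o/R)/\gamma_-(o)\to0$ as $R\to\infty$.*
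3. *If $1+|t|$ is sensitive, then $|t(o)|\le Cs(o)$ for a constant $C$.*

*On compact subsets of $(0,\infty)$, all three conclusions hold without any sensitivity assumption.*

*Proof.* Let $r>1$. Sensitivity, continuity and strict monotonicity give
$$\gamma_+(o)-\gamma_+(ro)\asymp\gamma_+(o),\qquad \gamma_-(ro)-\gamma_-(o)\asymp\gamma_-(ro).$$
By (2) and (3),
$$o\gamma_+(o)\asymp o\,w(o)\big(t(ro)-t(o)\big)\asymp\gamma_-(ro).$$
The left side does not involve $r$. Hence $\gamma_-(2o)\asymp\gamma_-(2ro)$, that is, $\gamma_-(o)\asymp\gamma_-(ro)$. Together with (2), this proves part 1 for $r>1$. The case $r<1$ follows by substitution.

There is $c<1$ with $\gamma_-(o/2)\le c\gamma_-(o)$ and $\gamma_+(2o)\le c\gamma_+(o)$ on $(0,O]$. The first inequality gives the second limit in part 2. Now let $R\ge2^k$. The ratio $\gamma_+(Ro)/\gamma_+(o)$ is at most $c^k$ if $o\le2^{-k}O$, and at most $\gamma_+(R2^{-k}O)/\gamma_+(O)$ otherwise. Letting $R\to\infty$ and then $k\to\infty$ gives the first limit.

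For part 3, sensitivity gives $t(2o)-t(o)\ge c'(1+|t(o)|)$ for small $o$, and part 1 applies. The last claim follows from continuity and $\gamma_+(\infty)=\gamma_-(0+)=0$. □

When the criterion fails, either one partial loss keeps a substantial slope far from the threshold, or the threshold lies far from zero.

**Lemma 3.** *Suppose Criterion S fails. Then there are $r\in(1,2]$ and one of the three properties below such that, for every $R\ge2$, that property holds for some arbitrarily small $o$. Here $D=t(ro)-t(o)$.*

- **(+)** $-\ell_+'\big(t(ro)+RD\big)\ge w(ro)/(2R)$.
- **(−)** $\ell_-'\big(t(o)-RD\big)\ge o\,w(o)/(2R)$.
- **(0)** *There is no intercept, $t(0+)=-\infty$, and $t(ro)\le-RD$.*

*Proof.* The three functions in the criterion are monotone near zero. So if sensitivity fails, it fails at some $r\in(1,2]$.

*Suppose it fails for $\gamma_+$.* Assume that (+) is false for some $R$ and all small odds. Put $d(o)=t(o)-t(o/r)$. Then there is $o_0$ such that
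$$-\ell_+'\big(t(o)+Rd(o)\big)<w(o)/(2R)\qquad(o\le o_0).$$
If $t(o)+Rd(o)\le t(o_0)$, write this number as $t(o')$. Then $w(o')\le w(o)/(2R)$, so $o'\ge2Ro$ by (2). Hence $d(o')\le t(o')-t(o)=Rd(o)$, and
$$w(o')d(o')\le\tfrac12w(o)d(o),\qquad \gamma_+(o)-\gamma_+(o')\le R\,w(o)d(o).$$
Iterate until a step would pass $t(o_0)$, and cut that step at $o_0$. Summing and using (3),
$$\gamma_+(o)-\gamma_+(o_0)\le2R\,w(o)d(o)\le2R\big(\gamma_+(o/r)-\gamma_+(o)\big).$$
For $o\le o_0/2$, the left side is at least a fixed fraction of $\gamma_+(o)$. This contradicts the failure of sensitivity at $r$.

*Suppose it fails for $\gamma_-$.* Assume that (−) is false for some $R$ and all small odds, and now put $d(o)=t(ro)-t(o)$. If $t(o)-Rd(o)=t(o')$, then $o'w(o')\le o\,w(o)/(2R)$. So $o'\le o/(2R)$ and $d(o')\le Rd(o)$. The product $o\,w(o)d(o)$ therefore at least halves, while $\gamma_-$ drops by at most $R\,o\,w(o)d(o)$. If no such $o'$ exists, the same bound applies to the whole drop to $\gamma_-(0+)=0$. Summing,
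$$\gamma_-(o)\le2R\,o\,w(o)d(o)\le2R\big(\gamma_-(ro)-\gamma_-(o)\big),$$
which is again a contradiction.

*Otherwise*, $\gamma_\pm$ are sensitive, there is no intercept, and sensitivity fails for $1+|t|$. Sensitivity gives $\gamma_+(0+)=\infty$, so $t(0+)=-\infty$. Along a sequence $o\to0$ we then have $D/|t(ro)|\to0$, which gives (0). □

## 4. Consistency of Plug-in Rules under Criterion S

**Theorem 4** (Consistency of Algorithm 1). *Suppose that Criterion S holds and $np_n\to\infty$, or that $\inf_np_n>0$. Let $\varepsilon_n\to0$ and $np_n\varepsilon_n\to\infty$. Then*
$$\lambda_n=\varepsilon_n\,\gamma_-(o_n)/s(o_n)^2$$
*is a universal schedule.*

For example, $\varepsilon_n\asymp(np_n)^{-1/2}$ gives $\lambda_n=p_n/\sqrt n$ for the Matsushita loss, and $\lambda_n=1/\sqrt n$ for the exponential loss with intercept. The proof conditions on the labels, so $\widehat p$ may replace $p_n$ here.

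We use a standard consequence of symmetrization and contraction (Ledoux & Talagrand, 1991; Bartlett & Mendelson, 2002). If $\phi$ is $L$-Lipschitz and $\widehat P$ is the empirical law of $m$ iid draws from $P$, then
$$\mathbf E\sup_{|c|\le B,\ \|g\|_K\le B}(P-\widehat P)\,\phi(c+g)\le\frac{2LB\,\big(1+\sup_x\sqrt{K(x,x)}\big)}{\sqrt m}.\tag{4}$$

*Proof of Theorem 4.* Condition on labels satisfying $\widehat o/o_n\in[\frac12,2]$ and $n_\pm\ge np_n/2$. This event has probability tending to one, and all bounds below are uniform on it. Write $o=\widehat o$ and $s=s(o)$. Rescale scores by $u=(f-\theta)/s$, and define
$$\phi_+(a)=\frac{o\,\ell_+(\theta+sa)}{\gamma_-(o)},\qquad \phi_-(a)=\frac{\ell_-(\theta+sa)}{\gamma_-(o)},\qquad \tau(r)=\frac{t(ro)-\theta}{s}.$$
Then $\tau(r)$ minimizes $r\phi_++\phi_-$, and
$$\phi_+'(\tau(r))=-w(ro)/w(o),\qquad \phi_-'(\tau(r))=r\,w(ro)/w(o).\tag{5}$$
By (2), both $\phi_\pm$ are $R$-Lipschitz on $I_R=[\tau(1/R),\tau(R)]$. By Lemma 2, this interval has bounded length for fixed $R$.

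Let $\mathrm{er}[u]=P_+\phi_+(u)+P_-\phi_-(u)$, with empirical version $\widehat{\mathrm{er}}$. Let
$$\mathrm{er}^*=\int\inf_a\big[q_+\phi_+(a)+q_-\phi_-(a)\big]\,d\nu .$$
Lemma 2 gives $\mathrm{er}^*\le\phi_+(0)+\phi_-(0)=O(1)$. The objective of Algorithm 1 is proportional to $\widehat{\mathrm{er}}[u]+\lambda'\|g/s\|_K^2$, where $\lambda'\asymp\varepsilon_n$.

*Approximation.* Fix $\delta\in(0,1)$. By Lemma 2, we can fix $R$ with $\phi_+(\tau(R))\le\delta$ and $\phi_-(\tau(1/R))\le\delta$. Clip $q_+/q_-$ to $[1/R,R]$ and round it, within a factor $1+\delta$, to the nearest point of a finite grid $r_1,\dots,r_k$ that contains both endpoints. Let $A_i$ be the set rounded to $r_i$, and put $u^*=\sum_i\tau(r_i)\mathbf 1_{A_i}$.

Where no clipping occurred, $q_+\phi_+(u^*)+q_-\phi_-(u^*)$ is at most $(1+\delta)^2$ times its infimum. Where $q_+>Rq_-$, the first term is at most $\delta q_+$, and the second is at most
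$$q_-\min(R\phi_++\phi_-)\le\inf(q_+\phi_++q_-\phi_-).$$
The case $q_->Rq_+$ is symmetric. Hence $\mathrm{er}[u^*]\le(1+\delta)^2\mathrm{er}^*+2\delta$.

Take a continuous partition of unity $(\chi_i)$ that agrees with $(\mathbf 1_{A_i})$ outside a set of $\nu$-measure at most $\delta'$. Take $\widetilde\chi_i\in\mathcal F_K$ within $\delta'$ of $\chi_i$ in supremum norm. These functions do not depend on $n$. Define
$$f^\circ=\theta+\sum_i\big(t(r_io)-\theta\big)\widetilde\chi_i\quad\text{(intercept)},\qquad f^\circ=\sum_it(r_io)\,\widetilde\chi_i\quad\text{(no intercept)}.$$
By Lemma 2, the coefficients of the $\widetilde\chi_i$ are $O(s)$; the second version uses part 3. So $\|g^\circ/s\|_K=O(1)$ and $u^\circ=\sum_i\tau(r_i)\chi_i+O(\delta')$ uniformly. By part 1, $I_{2R}$ contains a neighborhood of $I_R$ of fixed width. For a small fixed $\delta'$, the function $u^\circ$ thus takes values in $I_{2R}$, and $\mathrm{er}[u^\circ]\le\mathrm{er}[u^*]+\delta$.

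*Estimation.* The rescaled objective at $f^\circ$ is bounded, so $\|g_S/s\|_K=O(\varepsilon_n^{-1/2})$. Let $\bar u$ be $u_S$ clipped to $I_R$. Clipping preserves signs and raises each of $\phi_\pm$ by at most $\delta$. Therefore
$$\widehat{\mathrm{er}}[\bar u]\le\widehat{\mathrm{er}}[u^\circ]+O(\varepsilon_n)+2\delta .$$
The function $\bar u$ is the clipping of $c+g_S/s$ for a constant $c$. We may take $|c|=O(\varepsilon_n^{-1/2})$, since beyond that range the clipped function no longer changes. Applying (4) to each class gives
$$\mathbf E\,\mathrm{er}[\bar u]\le\mathrm{er}[u^\circ]+2\delta+O\big(\varepsilon_n+(np_n\varepsilon_n)^{-1/2}\big).$$
Since $\delta$ is arbitrary, $\mathbf E\,\mathrm{er}[\bar u]-\mathrm{er}^*\to0$.

*Calibration.* Fix $\rho>1$ and suppose $q_+\ge\rho^2q_-$. By (2) and (5), the derivative of $q_+\phi_++q_-\phi_-$ on $(-\infty,\tau(\rho)]$ is at most $-q_+(\rho^{-1}-\rho^{-2})$. By Lemma 2, $\tau(\rho)$ is bounded away from zero. So a score $a\le0$ exceeds the infimum by at least $c_\rho q_+$, for a constant $c_\rho>0$.

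If $q_-\ge\rho^2q_+$, the derivative on $[\tau(1/\rho),\infty)$ is at least $q_-(\rho^{-1}-\rho^{-2})$. A score $a\ge0$ then exceeds the infimum by at least $c_\rho q_-$. By (1),
$$\mathrm{regret}^{\rm AM}[h_S]\le(\rho^2-1)+\big(\mathrm{er}[\bar u]-\mathrm{er}^*\big)/c_\rho .$$
Take expectations, let $n\to\infty$, and then let $\rho\to1$. □

Empirically balanced ERM minimizes $\frac12\widehat P_+\ell_+(f)+\frac12\widehat P_-\ell_-(f)+\lambda_n\|f\|_K^2$ and thresholds at zero. For it, the same proof runs with $o=1$ throughout, so no criterion is needed.

**Corollary 5.** *If $t(1)=0$, $\lambda_n\to0$ and $np_n\lambda_n\to\infty$, then empirically balanced ERM is AM-consistent for every universal kernel and all $P_+,P_-$.*

## 5. Inconsistency of Plug-in Rules without Criterion S

**Theorem 6** (Necessity of Criterion S). *Suppose Criterion S fails, $p_n\to0$ and $p_{n+1}/p_n\to1$. Then no schedule is universal.*

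By Proposition 1, we may assume $np_n\to\infty$. Suppose, for a contradiction, that $(\lambda_n)$ is universal. Define
$$\alpha(a)=\frac{-\ell_+'(a)}{w(\widehat o)},\qquad \beta(a)=\frac{\ell_-'(a)}{\widehat o\,w(\widehat o)},\qquad \Lambda=\frac{2\lambda_n}{\widehat p\,w(\widehat o)} .$$
These depend only on the labels. The function $\alpha$ is nonincreasing, $\beta$ is nondecreasing, and $\alpha(\theta)=\beta(\theta)=1$. Put
$$N(x)=\widehat P_+(x)\,\alpha(f(x))-\widehat P_-(x)\,\beta(f(x)).$$
Then $f=b+g$ is a minimizer exactly when
$$\sum_xN(x)\varphi(x)=\Lambda\langle g,\varphi\rangle_K\quad\text{for all }\varphi\in\mathcal F_K,\tag{6}$$
together with $\sum_xN(x)=0$ if there is an intercept.

Two lemmas are needed. The first says that a universal schedule must regularize weakly.

**Lemma 7.** *For each $\mu\in(0,1)$, the labels satisfy the following with probability tending to one.*

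1. *If there is no intercept, $\Lambda|\theta|\le\mu$.*
2. *For all $a$, both $\alpha(a)\Lambda(a-\theta)$ and $\beta(a)\Lambda(\theta-a)$ are at most $\mu(1+\Lambda|a-\theta|)$.*

*Proof.* Consider a finite space with a strictly positive definite kernel and disjointly supported $P_\pm$. A universal schedule classifies every support point correctly with probability tending to one. The law of the labels is the same in all such problems, so we may choose convenient ones.

For part 1, take $P_\pm=\delta_{x_\pm}$ and $K=\mu I$. By (6), $\Lambda f(x_\pm)=\mu N(x_\pm)$. Correct classification gives $-\mu\le\Lambda f(x_-)\le\Lambda\theta<\Lambda f(x_+)\le\mu$.

For part 2, take points $x_1,\dots,x_4$ with feature vectors $e_1,\ e_2,\ e_1+e_3,\ e_2+e_4$, where the $e_i$ are orthonormal. With $\zeta=\mu/10$, let
$$P_+=(1-\zeta)\delta_{x_1}+\zeta\delta_{x_4},\qquad P_-=(1-\zeta)\delta_{x_2}+\zeta\delta_{x_3}.$$
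Write $N_i=N(x_i)$. Suppose that all four points are classified correctly and that $\widehat P_+(x_4),\widehat P_-(x_3)\le2\zeta$. By (6),
$$0<\Lambda\big(f(x_1)-f(x_3)\big)=-N_3\le2\zeta,\qquad 0<\Lambda\big(f(x_4)-f(x_2)\big)=N_4\le2\zeta .$$
So $f(x_1)$ and $f(x_2)$ are within $2\zeta/\Lambda$ of $\theta$.

Next, $\Lambda g(x_1)=N_1+N_3$ and $\Lambda g(x_2)=N_2+N_4$ have absolute value at most $3\zeta$. With an intercept, this is because they sum to zero and differ by at most $4\zeta$. Without one, it follows from part 1 applied with $\zeta$. Hence $N_1\le5\zeta$ and $-N_2\le5\zeta$, and monotonicity gives
$$\alpha(\theta+\mu/\Lambda)\le\mu,\qquad \beta(\theta-\mu/\Lambda)\le\mu .$$
The bound for $\alpha$ follows by treating separately $a\le\theta$, $\theta<a\le\theta+\mu/\Lambda$ and $a>\theta+\mu/\Lambda$. The bound for $\beta$ is symmetric. □

**The Construction.** Take $r$ and the property supplied by Lemma 3. Put $\sigma=1-r^{-1/3}$ and $\rho=1+\sigma/10$. Let $\Omega=\{\pm1\}^{\mathbb N}$, with uniform measure $U$, and let $\mathcal X$ be $\Omega$ together with two isolated points $z_+,z_-$. Set
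$$P_+=\tfrac{\rho}{48}U+\big(1-\tfrac{\rho}{48}\big)\delta_{z_+},\qquad P_-=\tfrac1{48}U+\tfrac{47}{48}\delta_{z_-}.$$
The optimal label is $-1$ at $z_-$ and $+1$ elsewhere. The likelihood ratio never equals one, so Assumption A of Menon et al. holds.

Let $\omega_l$ be the $l$th coordinate on $\Omega$, extended by zero to $z_\pm$. A *level-$l$ cell* is a subset of $\Omega$ obtained by fixing $\omega_1,\dots,\omega_l$. Define $u_0$ and $v$ according to the property:

- for (+), $u_0=\mathbf 1_{z_+}$ and $v=\mathbf 1_{z_+}+\mathbf 1_{z_-}$;
- for (−), $u_0=-\mathbf 1_{z_-}$ and $v=\mathbf 1_{z_+}+\mathbf 1_{z_-}$;
- for (0), $u_0=-\mathbf 1_{z_-}$ and $v=\mathbf 1_{z_+}$.

For positive numbers $k_l,\epsilon_l\le2^{-l}$ and $j\ge1$, define
$$u_j=u_0+\sum_{l=1}^j\epsilon_l\omega_l,\qquad K_j=u_j\otimes u_j+v\otimes v+\sum_{l=0}^{j-1}k_l\sum_{c\text{ of level }l}\mathbf 1_c\otimes\mathbf 1_c .$$
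The term $\epsilon_j\omega_j$ in $u_j$ cannot be cancelled by the other features of $K_j$.

**Lemma 8.** *Fix $K_j$. For some arbitrarily large $n$ there is a compact set of samples, of probability at least $\frac12$, on which every minimizer $f$ for $K_j$ satisfies one of the following: $f(z_+)<\theta$; $f(z_-)>\theta$; or $f<\theta$ on at least half of the level-$j$ cells.*

*Proof.* Functions in $\mathcal F_{K_j}$ are constant on level-$j$ cells, so we treat these cells as points. Constants $C$ depend only on $K_j$. Put $R=1/\epsilon_j$ and $\pi=2^{-j}/48$, and let $\mu$ be small in terms of $K_j$ and $\sigma$.

Take a sequence of odds $o\to0$ with the property from Lemma 3 for this $R$. Since $p_n\to0$ and $p_{n+1}/p_n\to1$, there are corresponding $n\to\infty$ with $o_n/o\to\sqrt r$. Along these, the following hold with probability tending to one:

- the conclusions of Lemma 7, and $r^{1/3}\le\widehat o/o\le r^{2/3}$;
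- $\widehat P_\pm(z_\pm)\ge\frac12$;
- $0.9\pi\le\widehat P_-(x)\le1.1\pi$ and $\widehat P_+(x)\le(1+\sigma/5)\widehat P_-(x)$ for every level-$j$ cell $x$.

These conditions define a compact set of samples. Suppose that for one of them some minimizer violates the conclusion. Then $f(z_-)\le\theta\le f(z_+)$, and some level-$(j-1)$ cell $c_*$ has $f\ge\theta$ on both of its halves.

*Step 1: the right side of (6) is small.* Put $Z=\Lambda\|g\|_{K_j}$. Taking $\varphi=g$ in (6),
$$Z^2=\sum_xN(x)\Lambda\big(f(x)-\theta\big)+\Lambda(\theta-b)\sum_xN(x).$$
Since $\theta$ lies between two values of $f$, we have $\Lambda|f-\theta|\le CZ$. By Lemma 7, the first sum is at most $2\mu(1+CZ)$.

With an intercept, the second term vanishes. Without one, it is at most $\mu(1+CZ)$, because $|\sum_xN(x)|\le1+CZ$. In cases (+) and (−), this last bound follows from (6) with $\varphi=1$. In case (0), use $\varphi=1-\mathbf 1_{z_-}$ and $|N(z_-)|\le1$; here $\beta>0$ everywhere since $t(0+)=-\infty$.

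Thus $Z\le C\sqrt\mu$. The space $\mathcal F_{K_j}$ contains $u_0+\epsilon_j\omega_j$ and the indicator of each level-$(j-1)$ cell $c$. For small $\mu$, (6) therefore gives
$$\Big|\sum_{x\subset c}N(x)\Big|\le\frac{\sigma\pi}4,\qquad \Big|\sum_xN(x)\,(u_0+\epsilon_j\omega_j)(x)\Big|<\frac{\epsilon_j}{16}.\tag{7}$$

*Step 2: the coefficient of $u_j$ is small.* Let $T$ be the coefficient of $u_j$ in $g$. On each level-$(j-1)$ cell, the two values of $f$ differ by $2\epsilon_j|T|$.

Put $\bar t=t(ro)$. By (2), we have $1\le\beta(\bar t)\le2$ and $0<\alpha(\bar t)\le(1-\sigma)\beta(\bar t)$. So for every level-$j$ cell $x$,
$$\begin{aligned}f(x)\ge\theta&\ \Rightarrow\ N(x)\le0.22\,\sigma\pi,\\ f(x)\ge\bar t&\ \Rightarrow\ N(x)\le-0.72\,\sigma\pi,\\ f(x)\le\bar t&\ \Rightarrow\ N(x)\ge-2.2\,\pi .\end{aligned}\tag{8}$$
By (7) and the first two lines, both values of $f$ on $c_*$ lie in $[\theta,\bar t)$. Hence
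$$2\epsilon_j|T|<\bar t-\theta\le D,\qquad\text{and in particular}\quad |T|<RD .$$
On every level-$(j-1)$ cell, it follows that both values are at least $\theta$ or both are at most $\bar t$. In either case (7) and (8) give $|N(x)|\le3\pi$ on both halves. Therefore
$$\Big|\sum_xN(x)\,\epsilon_j\omega_j(x)\Big|\le\epsilon_j/16 .\tag{9}$$

*Step 3: contradiction.* In case (0), $T=-f(z_-)\ge-\theta\ge-\bar t\ge RD$, contrary to Step 2.

In the other two cases, $T=f(z_+)-f(z_-)$. In case (+), this gives $f(z_+)\le\bar t+RD$, so
$$\alpha(f(z_+))\ge\frac{w(ro)}{2R\,w(\widehat o)}\ge\frac{\epsilon_j}4 .$$
In case (−), it gives $f(z_-)\ge t(o)-RD$, so
$$\beta(f(z_-))\ge\frac{o\,w(o)}{2R\,\widehat o\,w(\widehat o)}\ge\frac{\epsilon_j}4 .$$
Either way $\sum_xN(x)u_0(x)\ge\epsilon_j/8$. Together with (9), this contradicts (7). □

*Proof of Theorem 6.* By (1), each alternative in Lemma 8 forces regret at least $c_0=\sigma/1920$. Fix $K_j$, and take a sample size $n_j$ and a sample set from that lemma.

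We claim there is $\delta_j>0$ such that the regret is at least $c_0$ on this set for every kernel $K$ with $\|K-K_j\|_\infty\le\delta_j$. Otherwise, take counterexamples whose kernels converge to $K_j$. By compactness we may assume that their samples converge. Comparing the objective with its value at zero bounds $\|g\|_\infty$. It also bounds $b$, since both classes appear. By (6), $\Lambda g=\sum_xN(x)K(x,\cdot)$, with bounded coefficients. So a subsequence of the minimizers converges uniformly. The limit satisfies the optimality conditions for $K_j$. Its strict inequalities from Lemma 8 then hold far along the subsequence, which is a contradiction.

Now choose the parameters inductively. Given $K_j$, choose $n_j>n_{j-1}$ and $\delta_j$ as above. Then take $k_j$ and $\epsilon_{j+1}$ so small that
$$\|K_{j+1}-K_j\|_\infty\le2^{-j}\min_{i\le j}\delta_i .$$
The limit $K$ is continuous and lies within $\delta_j$ of every $K_j$. Its space contains $\lim_ju_j$, $v$ and all cell indicators, so $K$ is universal. At every $n_j$, the regret is at least $c_0$ with probability at least $\frac12$. Hence the schedule is not universal. □

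**Corollary 9.** *Consider the logistic, square or squared hinge loss, with or without intercept, or the exponential loss without intercept. A universal schedule exists if and only if $\inf_np_n>0$.*

*Proof.* Sufficiency is Theorem 4. For necessity, take $r=2$ and fix $R$. For the first three losses, $-\ell_+'(t(2o)+RD)/w(2o)\to1$, so (+) holds for *all* small $o$. For the exponential loss, $D$ is constant, so (0) holds for all small $o$. In Lemma 8 we can thus take $o=o_n/\sqrt2$ along any subsequence with $p_n\to0$. The assumptions on $(p_n)$ in Theorem 6 were used nowhere else. □

## 6. An Example with the Gaussian Kernel

The kernel in Theorem 6 is built for the given schedule. Failure can also occur with a standard kernel, over a whole range of regularization parameters at once.

**Proposition 10.** *Let $\mathcal X$ be the unit circle, parametrized by angle, with uniform measure $U$ and Gaussian kernel $K(x,x')=e^{\cos(x-x')-1}$. Let $P_-=U$, $P_+=\frac12(U+\delta_0)$ and $p_n=n^{-\kappa}$, where $0<\kappa<1$. Use the square loss, with or without intercept. There is $c>0$ such that, for every $M>0$, with probability tending to one the AM-regret is at least $c$ for all $\lambda\in[n^{-M},1]$.*

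*Proof.* The Fourier coefficients of $K$ are
$$m_k=e^{-1}\sum_{i\ge0}\frac{2^{-2i-|k|}}{i!\,(i+|k|)!},\qquad\text{so}\quad m_{k+1}\le\frac{m_k}{2k+2}\quad(k\ge0).$$
An intercept amounts to setting $m_0=\infty$. Put $A_k=1/(1+\lambda/m_k)$, and write $f_S=\theta+2\widehat p(1-\widehat p)u$, where $\theta=2\widehat p-1$. Let $\widehat P$ be the empirical marginal. When $\theta<0$, the normal equations read
$$\widehat P[u\varphi]+\lambda\langle u,\varphi\rangle_K=(\widehat P_+-\widehat P_-)\varphi+\xi\,U\varphi$$
for some $\xi\ge0$. Replacing $\widehat P$ by $U$ and $\widehat P_\pm$ by $P_\pm$ gives the solution
$$u^*=G+\xi A_0,\qquad G(x)=\sum_{k\ge1}A_k\cos kx .$$

Use the norm $\|\varphi\|_\lambda^2=U\varphi^2+\lambda\|\varphi\|_K^2$. At $\lambda=n^{-M}$, point evaluations have squared norm $d=\sum_{k\in\mathbb Z}A_k=O(\log n)$. Second moment bounds, in Hilbert–Schmidt and Hilbert norm respectively, show that:

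- the bilinear form $(\widehat P-U)[\varphi\varphi']$ has norm $O_P\big(d(n^{-1/2}+p_n)\big)$;
- the functionals $\widehat P_\pm-P_\pm$ have norm $O_P\big(\sqrt{d/(np_n)}\big)$.

The same bounds hold for all larger $\lambda$, since $\|\cdot\|_\lambda$ increases with $\lambda$. As $\|u^*\|_\lambda\le\sqrt d+\xi$, subtracting the two equations gives
$$\|u-u^*\|_{L^2(U)}=o_P(1)\,(1+\xi)$$
uniformly in $\lambda$. Also $A_0$ is bounded below, and the regret is at least $\frac14U(u>0)$. So it suffices to find $c'>0$ with $U(G>c')\ge c'$ for all $\lambda\le1$.

If no such $c'$ exists, take a convergent sequence of $\lambda$ witnessing this. If its limit is positive, $G$ converges uniformly to a nonzero continuous function of mean zero, which is a contradiction.

If its limit is zero, let $k\ge0$ minimize $|\ln(m_k/\lambda)|$. Then $k\to\infty$, and both $m_{k+1}/\lambda$ and $\lambda/m_{k-1}$ are at most $(2k)^{-1/2}$. Hence $\sum_{1\le l<k}(1-A_l)+\sum_{l>k}A_l\to0$. Up to a uniform $o(1)$, $G$ is therefore a convex combination of the two functions
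$$\frac{\sin((k\pm\frac12)x)}{2\sin(x/2)}-\frac12 .$$
Both exceed $1$ when $0<x<\frac12$ and $kx$ is within $\frac14$ of $\frac\pi2$ modulo $2\pi$. This set has measure bounded away from zero, which is again a contradiction. □

## 7. Conclusion

Under vanishing priors, thresholding and balancing behave differently. Balanced ERM is consistent for every calibrated loss considered here once $np_n\to\infty$. The plug-in rule has the same guarantee exactly when its loss satisfies Criterion S. The characterization concerns differentiable convex losses and schedules that work for all universal kernels. It leaves open which particular kernels can rescue a loss that fails the criterion, such as the logistic loss.

## References

Aghbalou, A., Portier, F., and Sabourin, A. Sharp error bounds for imbalanced classification: how many examples in the minority class? arXiv:2310.14826, 2023.

Bartlett, P.L. and Mendelson, S. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3:463–482, 2002.

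Glasserman, P. and Li, M. Linear classifiers under infinite imbalance. arXiv:2106.05797, 2021.

Jin, Y. et al. Ultra-imbalanced classification guided by statistical information. arXiv:2409.04101, 2024.

Koyejo, O., Natarajan, N., Ravikumar, P., and Dhillon, I.S. Consistent binary classification with generalized performance metrics. In *NIPS*, 2014.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Ma, Z., Lyu, P., and Zhang, A.R. When does synthetic data augmentation improve score-based imbalanced classification? arXiv:2606.26053, 2026.

Menon, A.K., Narasimhan, H., Agarwal, S., and Chawla, S. On the statistical consistency of algorithms for binary classification under class imbalance. In *ICML*, 2013.

Narasimhan, H., Vaish, R., and Agarwal, S. On the statistical consistency of plug-in classifiers for non-decomposable performance measures. In *NIPS*, 2014.

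Nock, R. and Nielsen, F. On the efficient minimization of classification calibrated surrogates. In *NIPS*, 2008.

Owen, A.B. Infinitely imbalanced logistic regression. *JMLR*, 8:761–773, 2007.

Singh, S. and Khim, J. Optimal binary classification beyond accuracy. In *NeurIPS*, 2022.

Steinwart, I. and Christmann, A. *Support Vector Machines*. Springer, 2008.

Zhang, T. Statistical behavior and consistency of classification methods based on convex risk minimization. *Annals of Statistics*, 32:56–85, 2004.
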